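# SoftScatter: Diversified Label Sampling Matches Every Adaptive Gaussian Experiment at the Optimal Label Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a learner lose by labeling diversified batches of uncertain nodes instead of running the best sequential experiment? We answer this for every Gaussian label model. We study SoftScatter, a randomized version of the ScatterSample algorithm of Dai et al. Suppose that some adaptive sequence of noisy linear measurements extracts $J$ nats and has expected error at most $\alpha$, under any bounded node-wise loss. Then SoftScatter reaches error $O(\alpha^{1-\gamma})$, at any fixed confidence, with $O(J/\gamma)$ scalar labels plus $O(\log^2(1/\alpha))$ batches. The bound does not depend on the graph, the kernel, the feature dimension or the number of nodes. We prove that every labeling algorithm needs $\Omega(J/\gamma)$ labels in the worst case. For binary classification we also compete with $B$ exact adaptive linear measurements, which includes the Bayes-optimal policy with $B$ labels. Here $O(B\log(1/\alpha)\log\log(1/\alpha))$ labels, plus the same batching term, match the error to within a factor $1+\varepsilon$. Against such measurements, $\Omega(B\log(1/\alpha))$ labels are necessary.

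## 1 Introduction

Is "shortlist the uncertain nodes, then diversify" close to the best use of a labeling budget? ScatterSample [DIA+22] follows this recipe for graph neural networks (GNNs). In each round it keeps the $rb$ most uncertain nodes, groups their propagated features into $b$ clusters, and labels one node per cluster. Its authors analyze a Gaussian process (GP) model with one-dimensional features and well-separated clusters. They show that diversification then gives a smaller squared error than uncertainty alone.

That result compares two heuristics under squared loss, for which the best design does not depend on the observed labels. In classification the learner must discover where the boundary lies, so the natural benchmark is the best adaptive strategy.

**Challenges of competing with adaptive strategies.**

- *Challenge 1:* The best strategy depends on the whole posterior and plans many steps ahead. A shortlist sees one score per node.
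- *Challenge 2:* When the error is small, it can be spread over many nodes that each look almost certain. The class of such a node carries almost no information.
- *Challenge 3:* The scores go out of date while a batch is being labeled.

**Our approach.** We draw the shortlist at random, in proportion to each node's probability of error. A competitor that predicts a node much better than we do must reduce the variance of its real-valued label, even if the class looks almost certain. Our own query to that node therefore reveals part of what the competitor knows. The competitor's information is finite, so this cannot happen often. A concave potential limits the number of rounds with outdated scores.

**Our Contributions.**

- **Insight:** Marginal uncertainty scores and a shortlist of constant redundancy suffice. The clustering rule can be arbitrary.
- **Theoretical Guarantees:** SoftScatter matches every adaptive Gaussian experiment (Theorem 5.1) and, for classification, every strategy that uses exact linear measurements (Theorem 5.2). It does not need to know the competitor or its budget.
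- **Optimality:** Theorem 6.1 is a lower bound for all labeling algorithms. It matches Theorem 5.1 up to a constant factor and Theorem 5.2 up to $\log\log(1/\alpha)$.

## 2 Related Work

This section reviews batch selection rules and the guarantees known for them.

**Active Learning (AL):** Filtering by uncertainty and then clustering also appears in [Zhd19, CDG+21]. Drawing a batch at random according to its scores is studied empirically in [KFA+23]. Greedy Bayesian policies compete with the optimal policy on finite hypothesis spaces, with a ratio governed by the smallest prior probability [Das04, GKR10, CK13]. Those bounds do not apply directly to a continuous prior. Minimax rates for batch AL are given in [GWZ22].

**AL and GPs:** Classifying by the sign of a GP is known as level set estimation. Gotovos et al. [GCHK13] and Inatsu et al. [ITKT24] bound its cost through the maximal information gain of the kernel. Mason et al. [MCM+22] give instance-dependent bounds for a fixed function. Bect et al. [BBG19] prove consistency of stepwise uncertainty reduction. These results do not compare the error with that of the Bayes-optimal strategy.

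**AL under squared loss:** The closest guarantees are for adaptive column sampling [DRVW06] and randomly pivoted Cholesky [CETW25], which sample in proportion to posterior variance. Our shortlist applies their rule to a general loss. Point evaluations are compared with linear measurements in [HWW08], and an exponent loss like ours occurs for greedy reduced bases [DPW13]. Mussmann [Mus26] bounds the approximation ratio of myopic AL in linear regression. In these problems the benchmark is a fixed subspace or design. Ours reacts to its observations, which is the main difficulty.

Our proofs borrow the chain-rule argument of the pinning lemma [Mon08, RT12] and the sample compression argument of [LW86].

## 3 Preliminaries

**Problem Statement.** We have a finite set of nodes with weights $\mu_i\ge0$ that sum to one. Node $i$ has a label
$$y_i=m_i+V_i\xi\in\mathbb R^C,\qquad \xi\sim N(0,I),$$
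where $m_i$ and $V_i$ are known. This describes every jointly Gaussian model. Examples are the GP on propagated features of [DIA+22], a Gaussian random field on a graph, and a GNN with a Gaussian last layer. Persistent label noise can be included in $\xi$.

A prediction $\hat y_i$ is taken from a finite set and has a measurable loss $\ell_i(\hat y_i,y_i)\in[0,1]$. The *error* is $\mathrm{err}=\sum_i\mu_i\ell_i(\hat y_i,y_i)$, and the *risk* is its expectation. In *binary classification*, $C=1$ and the loss is the 0–1 loss for the class $\mathbf 1\{y_i\ge0\}$. In *multiclass classification*, the class is the index of the largest coordinate of $y_i$, with a fixed rule for ties.

**Active Learning:** A labeling algorithm queries nodes adaptively and observes their labels. The *uncertainty* of a node, and the total uncertainty, are
$$u_i=\min_{\hat y}\mathbb E[\ell_i(\hat y,y_i)\mid\text{history}],\qquad U=\sum_i\mu_iu_i .$$
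Each $u_i$ is a minimum of martingales, so it is a supermartingale. In binary classification $u_i=\Phi(-|z_i|)$, where $z_i$ is the posterior mean divided by the posterior standard deviation.

An algorithm *reaches error $x$ with confidence $1-\delta$* if there is an event $\mathcal E$, determined by its history, such that
$$\mathbb P(\mathcal E)\ge1-\delta,\qquad \mathbb E[\mathrm{err}\cdot\mathbf 1_{\mathcal E}]\le x .$$
Its risk is then at most $x+\delta$, and $\mathrm{err}\le kx$ with probability at least $1-\delta-1/k$.

### 3.1 Gaussian experiments and exact measurements

A *Gaussian experiment* chooses finitely many vectors $w_1,w_2,\dots$ one at a time. It observes $\langle w_k,\xi\rangle$ plus fresh $N(0,1)$ noise, and finally makes a prediction at every node. Each choice may be randomized and may depend on all earlier outcomes. Put $H=\sum_kw_kw_k^\top$. The experiment has *information at most $J$* if, almost surely,
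$$\tfrac12\ln\det(I+H)\le J .$$
The left side is the usual information gain [SKKS10]. There is no limit on computation.

An *exact strategy with budget $B$* instead observes $B$ adaptively chosen values $\langle w_k,\xi\rangle$ without noise. A label consists of $C$ such values, so every labeling algorithm is an exact strategy.

After any adaptive sequence of exact or noisy linear measurements, the posterior is Gaussian. It is given by the same formulas as if the measurements had been fixed in advance (see [BBG19, Section 2.3]).

## 4 Proposed method: SoftScatter

SoftScatter has two integer parameters: the batch size $b$ and the sampling redundancy $r$.

### 4.1 Selecting the uncertain nodes

We draw $rb$ candidates independently from the distribution $q(i)=\mu_iu_i/U$.

Keeping the $rb$ highest scores instead can fail for any fixed $r$. Take $n$ equally weighted nodes and a budget $N$. Give $N+rb$ nodes independent $N(0,1)$ labels, and let all other nodes share one $N(1,1)$ label. The highest scores always belong to independent nodes, so the risk stays near $\Phi(-1)$ for large $n$. One query to the shared label gives risk at most $(N+rb)/(2n)$.

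### 4.2 Diversifying uncertain nodes

We split the candidates into at most $b$ clusters by any rule that uses only available information. One choice is $k$-means++ [AV07] on propagated features, as in [DIA+22]. Each cluster then contributes random representatives in proportion to its size.

> **Algorithm 1: SoftScatter**
>
> Repeat for $T$ rounds, doing nothing once $U=0$:
>
> 1. Compute every $u_i$ under the current posterior.
> 2. Draw a multiset of $rb$ independent candidates from $q$.
> 3. Partition the candidates into at most $b$ clusters.
> 4. From each cluster of size $s$, pick $\lceil s/r\rceil$ candidates independently and uniformly.
> 5. Query all picks together.
>
> Output the prediction with least posterior loss at each node.

Each round uses at most $2b$ labels.

## 5 Theoretical analysis

This section compares SoftScatter with the two benchmarks of Section 3.1. The proofs are in Appendices A and B.

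### 5.1 Analysis setup

Fix $\varepsilon\in(0,1/8]$ and $\alpha,\delta\in(0,1)$, and write $L=\ln(e/\alpha)$. Assume that
$$\frac2r+\sqrt{\frac{\ln(er/2)}r}\le\varepsilon. \tag{1}$$
This holds for every $r$ above a threshold of order $\varepsilon^{-2}\ln(1/\varepsilon)$. The batch size and the label model are arbitrary.

### 5.2 SoftScatter vs Gaussian experiments

**Theorem 5.1.** *Suppose that a Gaussian experiment has information at most $J$ and risk $R$. For any $h\in[0,L-1]$, put*
$$T_0=\frac{50\,CJL}{\varepsilon^3(1+h)\,b}+\frac{4L^2}{\varepsilon^2}.$$
*After $T\ge\lceil2T_0\rceil\lceil\log_2(1/\delta)\rceil$ rounds, SoftScatter reaches error $(1+8\varepsilon)(e^hR+\alpha)$ with confidence $1-\delta$.*

To interpret the theorem, fix $C,\varepsilon,\delta$ and suppose $R\le\alpha$. Error $O(e^h\alpha)$ then costs
$$O\!\left(\frac{JL}{1+h}+bL^2\right)\ \text{labels}. \tag{2}$$
Taking $h=\gamma\ln(1/\alpha)$ with $\gamma\in(0,1]$ gives error $O(\alpha^{1-\gamma})$ from $O(J/\gamma+bL^2)$ labels. Thus a constant number of labels per nat recovers any fixed fraction of the competitor's error exponent. When $J$ is large, choosing $b$ to balance the two terms of (2) gives $O(L^2)$ rounds.

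The Gaussian form of the experiment is essential. Suppose that $n$ independent nodes are each positive with probability $\alpha$. An unrestricted message of entropy $O(n\alpha L)$ reveals every class, while halving the error takes $\Omega(n)$ labels.

### 5.3 SoftScatter vs exact measurements

An exact measurement carries infinite information. For classification, only a limited amount of it is useful.

**Theorem 5.2.** *In binary classification, suppose that an exact strategy has budget $B$ and risk $R$. Put*
$$T_0=\frac{400\,BL\ln(L/\varepsilon)}{\varepsilon^3\,b}+\frac{4L^2}{\varepsilon^2}.$$
*After $T\ge\lceil2T_0\rceil\lceil\log_2(1/\delta)\rceil$ rounds, SoftScatter reaches error $(1+10\varepsilon)(R+\alpha)$ with confidence $1-\delta$.*

In particular, $O(BL\ln(2L)+bL^2)$ labels match the Bayes-optimal sequential policy with $B$ labels, on every graph and for every kernel.

For multiclass classification, Lemma B.1 converts an exact strategy into a Gaussian experiment with risk at most $R+\alpha$ and information at most $B(L+2\ln C)$. Theorem 5.1 then applies.

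## 6 Optimality of the label cost

We now show that no other score, clustering rule or lookahead improves the first term of (2).

**Theorem 6.1.** *There are constants $c,\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$ and $h\in[0,cL]$, and let $B$ be sufficiently large in terms of $\alpha$. There is a binary classification model in which:*

1. *A Gaussian experiment with at most $B$ measurements and information at most $B$ has risk at most $\alpha$. Hence so does an exact strategy with budget $B$.*
2. *No algorithm with at most $cBL/(1+h)$ labels reaches error $20e^h\alpha$ with confidence $1/2$, even if it is fully sequential.*

The model is a forest. Each leaf is very likely negative, and its label depends weakly on variables attached to its ancestors. A linear measurement reads an ancestor's variable directly, so the experiment can discard most subtrees cheaply. A labeling algorithm sees those variables only through the much larger noise at the leaves. Appendix C gives the proof.

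For scalar labels and large $J$, the worst-case number of labels needed to come within a factor $O(e^h)$ of error $\alpha$ is therefore $\Theta(JL/(1+h))$. Against $B$ exact measurements, a constant-factor match needs between $\Omega(BL)$ and $O(BL\ln L)$ labels.

## 7 Conclusion

We compared diversified uncertainty sampling with the best adaptive use of linear measurements.

- SoftScatter attains the optimal worst-case number of labels per nat, for every bounded loss on scalar labels.
- In binary classification it matches exact measurements at a cost that is optimal up to $\log\log(1/\alpha)$.
- A constant sampling redundancy suffices once the shortlist is randomized.

The results assume a known Gaussian model, real-valued answers as in the analysis of [DIA+22], and error measured on nodes that can be queried. They do not cover answers that reveal only a class, and they do not quantify the gain from a good clustering. The $\log\log$ gap remains open. The lower bound also leaves room for a smaller overhead against competitors restricted to label queries.

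## Appendix A: Proof of Theorem 5.1

### A.1 Information and variance

Fix a set $A$ of nodes and a matrix $H\succeq0$. Let $o=H^{1/2}\xi+\zeta$, where $\zeta$ is an independent standard Gaussian vector. Write $\Sigma_i(A,H)$ for the covariance of $y_i$ given $o$ and the labels in $A$. For $\eta\in(0,1/2]$, call $i$ *informative for $(A,H)$* if
$$\Sigma_i(A,H)\not\succeq(1-\eta)\,\Sigma_i(A,0).$$

**Lemma A.1.** *Suppose that $\frac12\ln\det(I+H)\le J$. In any sequence of nodes $a_1,a_2,\dots$, at most $2J/\eta$ terms $a_k$ are informative for $(\{a_1,\dots,a_{k-1}\},H)$.*

*Proof.* If $a_k$ is informative, then $o$ multiplies the conditional variance of some linear function of $y_{a_k}$ by less than $1-\eta$. Hence
$$I(y_{a_k};o\mid y_{a_1},\dots,y_{a_{k-1}})\ge-\tfrac12\ln(1-\eta)\ge\eta/2 .$$
By the chain rule and data processing, these mutual informations sum to at most $I(\xi;o)=\frac12\ln\det(I+H)$. ∎

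The lemma is a deterministic statement about the sequence and $H$. It therefore also applies to their realized values when both are random.

**Lemma A.2.** *Suppose that a node's label has current posterior $N(m,\Sigma)$ and uncertainty $u>0$. Put $\lambda=\ln(e/u)$. Make any finite adaptive sequence of exact or noisy linear measurements, and let $\Sigma^*$ and $u^*$ be the node's resulting covariance and uncertainty. If $h\ge0$, $0<\eta\le1/2$ and $\eta C\lambda\le\varepsilon^2(1+h)/25$, then*
$$\mathbb E\min\{1,\,e^hu^*/u\}\ \ge\ 1-\varepsilon-\mathbb P\big(\Sigma^*\not\succeq(1-\eta)\Sigma\big).$$

*Proof.* The case $\Sigma=0$ is trivial. Otherwise choose coordinates on the support so that the current posterior is $P=N(0,I)$, in dimension at most $C$.

The posterior covariances $\Sigma_k$ decrease, and each is known before the $k$-th outcome is seen. So the last $k$ with $\Sigma_k\succeq(1-\eta)I$ is a stopping time. Let $Q=N(\bar m,\bar\Sigma)$ be the posterior at that time. By the law of total covariance,
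$$\mathbb E|\bar m|^2=\operatorname{tr}(I-\mathbb E\bar\Sigma)\le\eta C .$$
On the event $G=\{\Sigma^*\succeq(1-\eta)I\}$, the final posterior is $Q$. Since $(1-\eta)I\preceq\bar\Sigma\preceq I$ and $\eta\le1/2$,
$$\ln\frac{dQ}{dP}(y)\ \ge\ \frac{|y|^2}2-\frac{|y-\bar m|^2}{2(1-\eta)}\ \ge\ -\eta|y|^2+\frac{\langle y,\bar m\rangle}{1-\eta}-|\bar m|^2 .$$

Fix a prediction, let $\ell$ be its loss function, and put $v=\mathbb E_P\ell\ge u$. The probability measure $P_\ell=\ell P/v$ has density at most $e^\lambda$ with respect to $P$. Apply Jensen's inequality to $e^{|y|^2/4}$, and to $e^{\pm\sqrt{2\lambda}\langle y,w\rangle}$ for a unit vector $w$. This gives
$$\mathbb E_{P_\ell}|y|^2\le4\lambda+2C,\qquad|\mathbb E_{P_\ell}\langle y,w\rangle|\le\sqrt{2\lambda}.$$
One more application of Jensen's inequality gives
$$\mathbb E_Q\ell=v\,\mathbb E_{P_\ell}\frac{dQ}{dP}\ge ue^{-Y},\qquad Y=\eta(4\lambda+2C)+2\sqrt{2\lambda}\,|\bar m|+|\bar m|^2 .$$
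This holds for every prediction, so $u^*\ge ue^{-Y}$ on $G$.

Put $x=\eta C\lambda$. Then $\mathbb EY\le7x+3\sqrt x\le\varepsilon(1+h)$. We also have
$$\min\{1,e^{h-Y}\}\ge1-\frac{Y}{1+h}.$$
This is clear if $Y\le h$ or $Y\ge1+h$. In between, it follows from $e^{h-Y}\ge1+h-Y$. Therefore $\min\{1,e^hu^*/u\}\ge\mathbf 1_G-Y/(1+h)$, and we take expectations. ∎

### A.2 One round

Set
$$\eta=\frac{\varepsilon^2(1+h)}{25\,CL}\le\frac12 .$$
Run SoftScatter and the experiment on the same $\xi$, with independent randomness. Neither sees the other's observations.

Number the rounds from $0$, and let $\mathcal F_t$ be SoftScatter's history before round $t$. Let $u_{i,t}$ and $U_t$ be its uncertainties at that time. Let $\rho_{i,t}$ be the expected loss of the experiment at node $i$ given $\mathcal F_t$. Then $\rho_t=\sum_i\mu_i\rho_{i,t}$ is a bounded martingale with mean $R$.

Order the picks of each round. Let $X_t$ count the picks of round $t$ that are informative for the set of all earlier picks and the experiment's final matrix $H$. Lemma A.1 gives
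$$\sum_tX_t\le2J/\eta\quad\text{almost surely.} \tag{3}$$
Define
$$S_t=\sum_i\mu_i\,\mathbb E[(u_{i,t}-u_{i,t+1})_+\mid\mathcal F_t].$$

**Lemma A.3.** *If $U_t>0$, then*
$$\mathbb E[X_t\mid\mathcal F_t]\ \ge\ b\left(1-2\varepsilon-\frac{S_t+e^h\rho_t+\alpha}{U_t}\right).$$

*Proof.* Condition on $\mathcal F_t$ throughout and drop the index $t$. Only nodes with $u_i>0$ can be candidates. Write $u_i'$ for the uncertainty at the end of the round.

*Step 1: fixed candidates and clusters.* Reveal the picks and their labels one at a time. Just before the $k$-th pick, let $u_i^k$ be the uncertainty of node $i$. Let $\rho_i^k$ be the experiment's conditional expected loss there, and let $p_i^k$ be the conditional probability that $i$ is informative.

Given this history, the experiment is still an adaptive sequence of noisy linear measurements of a Gaussian vector. Its prediction cannot beat the best prediction that uses both histories. So in Lemma A.2 we have $\mathbb Eu^*\le\rho_i^k$. If $u_i^k\ge\alpha$, that lemma gives
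$$u_i^kp_i^k\ge(1-\varepsilon)u_i^k-e^h\rho_i^k-\alpha .$$
If $u_i^k<\alpha$, the same inequality holds because its right side is negative. Dividing by $\max\{u_i,u_i^k\}$ yields
$$p_i^k\ge\min\{1,u_i^k/u_i\}-\varepsilon-(e^h\rho_i^k+\alpha)/u_i .$$
As $k$ grows, the minimum is a supermartingale and $\rho_i^k$ is a martingale. Thus, given the candidates and clusters, $\mathbb Ep_i^k\ge\max\{g_i,0\}$ for every $k$, where
$$g_i=\mathbb E\min\{1,u_i'/u_i\}-\varepsilon-(e^h\rho_i+\alpha)/u_i .$$

The $k$-th pick is independent of the earlier picks, of $\xi$ and of the experiment. Each candidate is picked at least $1/r$ times in expectation. So the conditional expectation of $X$ is at least $b\sum_i\hat q(i)g_i$, where $\hat q$ is the empirical distribution of the candidates.

*Step 2: averaging over the candidates.* Since $\mathbb E\hat q=q$,
$$\mathbb E\sum_i\hat q(i)\frac{e^h\rho_i+\alpha}{u_i}\le\frac{e^h\rho+\alpha}U .$$
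For a fixed set $A$, let $f_A(i)\in[0,1]$ be the expectation of $\min\{1,u_i'/u_i\}$ when the batch is $A$. For the actual batch,
$$\mathbb E\sum_iq(i)f_A(i)=1-S/U .$$
It remains to replace $q$ by $\hat q$ in this identity.

Fix a set of at most $2b$ of the $rb$ candidate positions, and let $A$ be the nodes in those positions. The other candidates are independent of $A$. By Hoeffding's lemma, $\sum_i(q(i)-\hat q(i))f_A(i)$ is at most $2/r$ plus a centered sub-Gaussian variable with variance proxy $1/(4rb)$.

There are at most $(er/2)^{2b}$ such sets of positions, and the actual batch comes from one of them. The expected maximum over these sets is at most $2/r+\sqrt{\ln(er/2)/r}$, which is at most $\varepsilon$ by (1). Combining the three estimates proves the lemma. ∎

Call round $t$ *stale* if $U_t>\alpha$ and $S_t>\varepsilon U_t$.

**Lemma A.4.** *Given $\mathcal F_t$, the expected number of stale rounds from $t$ onward is at most $4L^2/\varepsilon^2$.*

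*Proof.* Let $\psi(x)=x\ln(e/x)$ and $\Psi_t=\sum_i\mu_i\psi(u_{i,t})$. On $(0,1]$ we have $\psi'\ge0$ and $\psi''(x)=-1/x$. Hence
$$\psi(x)\le\psi(u)+\psi'(u)(x-u)-\frac{(u-x)_+^2}{2u}.$$
The supermartingale property and Cauchy–Schwarz give
$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-\frac{S_t^2}{2U_t}.$$
So $\ln(\Psi_t+\alpha)$ is a supermartingale. Its range has length at most $L$.

In a stale round, concavity gives $\Psi_t+\alpha\le U_t\ln(e/U_t)+\alpha\le2LU_t$. The supermartingale then drops by at least $\varepsilon^2/(4L)$ in expectation. Summing these drops proves the lemma. ∎

### A.3 Completing the proof

Let $\tau$ be the first $t$ with $(1-4\varepsilon)U_t\le e^h\rho_t+\alpha$. Before $\tau$ we have $U_t>\alpha$. If $t<\tau$ and round $t$ is not stale, Lemma A.3 gives $\mathbb E[X_t\mid\mathcal F_t]\ge\varepsilon b$. By (3), for every $t$,
$$\mathbb E[\#\text{ non-stale rounds in }[t,\tau)\mid\mathcal F_t]\le\frac{2J}{\eta\varepsilon b}=\frac{50\,CJL}{\varepsilon^3(1+h)b}. \tag{4}$$
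Together with Lemma A.4, this shows that $\mathbb E[(\tau-t)_+\mid\mathcal F_t]\le T_0$. In particular $\tau$ is finite almost surely, and optional stopping gives
$$\mathbb EU_\tau\le\frac{e^hR+\alpha}{1-4\varepsilon}. \tag{5}$$

Apply Markov's inequality to consecutive blocks of $\lceil2T_0\rceil$ rounds. This gives $\mathbb P(\tau>k\lceil2T_0\rceil)\le2^{-k}$, so $\mathcal E=\{\tau\le T\}$ has probability at least $1-\delta$. Since $U_t$ is a supermartingale,
$$\mathbb E[\mathrm{err}\cdot\mathbf 1_{\mathcal E}]=\mathbb E[U_T\mathbf 1_{\mathcal E}]\le\mathbb EU_\tau\le(1+8\varepsilon)(e^hR+\alpha).\qquad∎$$

## Appendix B: Proof of Theorem 5.2

We run the exact strategy on a slightly perturbed copy of $\xi$. The precision it needs decreases as SoftScatter's own error decreases.

**Lemma B.1.** *Let an exact strategy have budget $B$ and risk $R$. Let $\mathcal F$ be SoftScatter's history at a finite stopping time, with total uncertainty $U$, and let $\theta\in(0,1]$. In the model conditioned on $\mathcal F$, there is a Gaussian experiment with information at most $B\ln(2/\theta)$. Its risk, averaged over $\mathcal F$, is at most*

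- *$R+2\theta\sqrt L\,(\mathbb EU+\alpha)$ in binary classification;*
- *$R+C^2\theta$ in multiclass classification.*

*Proof.* Given $\mathcal F$, we have $\xi\sim N(\bar\xi,\Pi)$ for an orthogonal projection $\Pi$. Draw $\zeta\sim N(0,\Pi)$ independently, and run the strategy on
$$\tilde\xi=\bar\xi+\cos\theta\,(\xi-\bar\xi)+\sin\theta\,\zeta .$$
This vector has the same conditional law as $\xi$. So the strategy's average risk against the labels $\tilde y_i=m_i+V_i\tilde\xi$ is $R$.

Project the measurement vectors by $\Pi$ and orthonormalize them as they are chosen, discarding dependent ones. Call the results $e_k$. The observations are equivalent to
$$\cot\theta\,\langle e_k,\xi-\bar\xi\rangle+\langle e_k,\zeta\rangle .$$
By orthogonality, the last term is standard normal given $\xi$ and the past. This is a Gaussian experiment with information at most $B\ln(1/\sin\theta)\le B\ln(2/\theta)$.

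It remains to bound the probability that $y_i$ and $\tilde y_i$ have different classes. For independent standard normals $g,g'$, Rice's formula [Ric45] says that $s\mapsto z+g\cos s+g'\sin s$ has $(\theta/\pi)e^{-z^2/2}$ expected zeros in $[0,\theta]$. This bounds the probability that a Gaussian with score $z$ changes sign under the perturbation. A variable with zero variance does not change. Summing over the differences of two coordinates gives the multiclass bound.

In the binary case, put $u=\Phi(-|z|)$. The standard tail bounds
$$\frac{e^{-z^2/2}}{\sqrt{2\pi}\,(1+|z|)}\le u\le e^{-z^2/2}$$
give $e^{-z^2/2}/\pi\le2u\sqrt{\ln(e/u)}$. The right side increases with $u$, so it is at most $2\sqrt L\,(u+\alpha)$. Sum over the nodes. ∎

*Proof of Theorem 5.2.* Put $\beta=R+\alpha$ and $s=\lceil\log_2L\rceil$. For $0\le j\le s$, define $h_j$ by $1+h_j=\max\{1,2^{-j}L\}$. Then $h_s=0$. We construct stopping times $0=\tau_0\le\dots\le\tau_s$ with
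$$\mathbb EU_{\tau_j}\le(1+10\varepsilon)e^{h_j}\beta. \tag{6}$$
For $j=0$ this holds because $e^{h_0}\alpha=1$.

Suppose (6) holds for $j-1$. Then $\mathbb EU_{\tau_{j-1}}+\alpha\le4e^{h_{j-1}}\beta$. Apply Lemma B.1 at time $\tau_{j-1}$ with $\theta=\varepsilon e^{-h_{j-1}}/(8\sqrt L)$. We obtain an experiment with average risk at most $R+\varepsilon\beta$ and information at most
$$J_j=B\big(h_{j-1}+\ln(16\sqrt L/\varepsilon)\big).$$
Apply Appendix A to the model conditioned on $\mathcal F_{\tau_{j-1}}$, with this experiment and $h=h_j$. Let $\tau_j$ be the resulting stopping time. By (5),
$$\mathbb EU_{\tau_j}\le\frac{e^{h_j}(R+\varepsilon\beta)+\alpha}{1-4\varepsilon}\le\frac{1+\varepsilon}{1-4\varepsilon}\,e^{h_j}\beta .$$
Since $\varepsilon\le1/8$, this proves (6).

We now count rounds. We have $h_{j-1}\le2(1+h_j)$ and $\sum_{j=1}^s(1+h_j)^{-1}\le3$. Hence
$$\sum_{j=1}^s\frac{J_j}{1+h_j}\le B\big(2s+3\ln(16\sqrt L/\varepsilon)\big)\le8B\ln(L/\varepsilon).$$
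Sum (4) over the stages, and apply Lemma A.4 once to the whole run. This gives $\mathbb E[(\tau_s-t)_+\mid\mathcal F_t]\le T_0$ for every $t$. The last paragraph of Appendix A, applied to $\tau_s$ and (6), completes the proof. ∎

## Appendix C: Proof of Theorem 6.1

**The model.** Put $K=32(h+6)$ and $u=\alpha e^{K/16}/4$, so that $u\ge\alpha$. Define $Z$ by $\Phi(-Z)=u$. For small enough $c$ and $\alpha_0$ we have $K\le L/10$ and $u\le\alpha^{0.9}$, and hence $Z^2\ge L$.

Set $\kappa=K/Z^2$ and $M=\lfloor e^{K/32}\rfloor$. Let $d$ be the least integer with $M^d\ge Z^4$. Since $\ln M\ge K/64$, for small enough $\alpha_0$ we have
$$d\kappa\le\frac{K+256\ln Z}{Z^2}\le\frac12,\qquad M^d\ge\max\{L,\kappa^{-2}\}.$$

Take $n_0=\lfloor B/8\rfloor$ complete $M$-ary trees. Each has internal vertices at depths $1,\dots,d$, and $M^d$ leaves. Every vertex $v$ carries an independent standard normal $g_v$, and these variables form $\xi$. The nodes are the leaves, with equal weights. A leaf $i$ with ancestors $v_1,\dots,v_d$ has label
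$$y_i=-Z+\sqrt\kappa\sum_{j=1}^dg_{v_j}+\sqrt{1-d\kappa}\;g_i .$$
Every label has variance $1$ and uncertainty $u$.

**The experiment.** It refines promising regions, in the manner of distilled sensing [HCN11].

- Measuring an internal vertex $v$ means observing $g_v$ with noise of variance $1$. Measure every root.
- A measured vertex at depth $j$ is *promising* if the $j$ observations on its path from the root sum to at least $j\sqrt K/2$. Measure all children of promising vertices.
- Measuring a leaf means observing $y_i$ with noise of standard deviation $\alpha/4$. Predict the observed sign at measured leaves, and the negative class elsewhere.

Charge $1$ for each internal measurement and $2L$ for each leaf measurement. Since $\ln\det(I+H)\le\sum_k\ln(1+|w_k|^2)$, the total charge bounds both the information and the number of measurements.

For the analysis, attach a potential observation to every vertex. A path sum of length $j$ is $N(0,2j)$, so it reaches its threshold with probability at most $e^{-jK/16}\le M^{-2j}$. The expected charge per tree is therefore at most
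$$\sum_{j=0}^{d-1}M^{-j}+2LM^{-d}\le4 .$$
Abort the experiment if the total charge would exceed $B$. By the law of large numbers, this has probability at most $\alpha/4$ once $B$ is large.

Now condition on $y_i=y\ge0$. The path sum of length $j$ above leaf $i$ is then Gaussian, with mean $j\sqrt\kappa\,(y+Z)\ge j\sqrt K$ and variance at most $2j$. So the experiment without the abort rule misses this leaf with probability at most $\sum_{j\ge1}e^{-jK/16}\le2e^{-K/16}$. Unconditionally, the noise at a leaf changes its sign with probability at most $\alpha/4$. The risk is thus at most
$$2e^{-K/16}u+\frac\alpha4+\frac\alpha4=\alpha .$$
An exact strategy can add the noise itself. This proves part 1.

**Labeling algorithms.** Fix a set $A$ of at most $N$ leaves, and let $\Delta_i=1-\operatorname{Var}(y_i\mid y_A)$. The covariance matrix of $y_A$ is at least $I/2$, so
$$\Delta_i\le2\sum_{a\in A}\operatorname{Cov}(y_i,y_a)^2 .$$
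Two distinct leaves with exactly $j$ common ancestors have covariance $j\kappa$. Averaging over the leaves $i$ in the tree of $a$ gives
$$\operatorname{avg}_i\operatorname{Cov}(y_i,y_a)^2\le M^{-d}+\kappa^2\sum_{j\ge1}j^2M^{-(j-1)}\le13\kappa^2 .$$
Leaves in different trees are independent. Hence
$$\sum_i\mu_i\Delta_i\le26\kappa^2N/n_0 .$$
This holds for every $A$, so it holds for the set chosen by any adaptive algorithm.

Apply Lemma A.2 to that algorithm with $\varepsilon=1/8$, with $K/32$ in place of $h$, and with $\eta=(1+K/32)/(1600L)$. Its hypotheses hold because $\ln(e/u)\le L$. By Markov's inequality and $\kappa\le K/L$,
$$\sum_i\mu_i\,\mathbb P(\Delta_i>\eta)\le\frac{26\kappa^2N}{n_0\eta}=O\!\left(\frac{(1+h)N}{BL}\right).$$
For $N\le cBL/(1+h)$ and small enough $c$, this is at most $1/8$. The final uncertainties $u_i^*$ therefore satisfy
$$\mathbb E\sum_i\mu_i\min\{1,\,e^{K/32}u_i^*/u\}\ge\frac34 .$$

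The sum is at most $1$, so any event $\mathcal E$ of probability at least $1/2$ contributes at least $1/4$ to this expectation. If $\mathcal E$ is determined by the algorithm's history, then
$$\mathbb E[\mathrm{err}\cdot\mathbf 1_{\mathcal E}]\ \ge\ \mathbb E\Big[\mathbf 1_{\mathcal E}\sum_i\mu_iu_i^*\Big]\ \ge\ \frac{ue^{-K/32}}4\ =\ \frac{e^6}{16}\,e^h\alpha\ >\ 20e^h\alpha .$$
This proves part 2. ∎
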